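# The Price of Calibration in Matrix Completion with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibrated spectrum elastic net of Sun and Zhang completes a matrix by least squares with nuclear and Frobenius penalties, and then undoes the Frobenius shrinkage with one multiplier. We ask how heavy the tails of the noise can be before one multiplier ceases to serve all rows and columns. A single large observation turns out to drive the estimate toward zero at the unobserved entries of its row and column. From this we determine the best worst-case risk of the method when the multiplier is bounded away from one, for bounded matrices of any aspect ratio. For square matrices of fixed rank, with $K$ observations per row and noise with $q\in[2,4]$ moments, the squared error on unobserved entries has exact order $K^{-2(q-1)/(q+2)}$ at multiplier two. With the usual scaling of the nuclear penalty, the minimax rate is attained at all sample sizes if and only if the noise has a weak fourth moment. The upper bounds have no logarithmic factors and need no truncation, trimming or incoherence.

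## 1 Introduction

An unknown matrix $\Theta\in\mathbb R^{d_1\times d_2}$, with $d_1\le d_2$ and rank at most $r$, is observed through
$$Y_\omega=\delta_\omega(\Theta_\omega+\varepsilon_\omega),\qquad \omega\in\{1,\dots,d_1\}\times\{1,\dots,d_2\}.$$
The $\delta_\omega$ are observed Bernoulli$(\pi_0)$ indicators, the errors $\varepsilon_\omega$ have mean zero, and all these variables are independent. The expected sample size is $n=\pi_0d_1d_2$. Write $d=d_1+d_2$, and let $\mathcal H$ be the projection onto the observed entries.

Following the elastic net in regression [17], Sun and Zhang [14] introduced the calibrated spectrum E-net
$$\widehat\Theta=\xi\widetilde\Theta,\quad \xi=1+\frac{\lambda_2}{\pi_0},\quad \widetilde\Theta=\arg\min_M\Big\{\frac12\|\mathcal HM-Y\|_{(F)}^2+\lambda_1\|M\|_{(N)}+\frac{\lambda_2}2\|M\|_{(F)}^2\Big\}.\tag{1}$$
At $\lambda_2=0$ this is the spectrum Lasso of [10]. As $\lambda_2\to\infty$ it tends to the estimator of [8], which soft-thresholds the singular values of $Y/\pi_0$. For Gaussian errors, incoherent $\Theta$ and $n\gtrsim r^2d\log d$ draws with replacement, [14] proved a bound proportional to the noise level. A bound of this kind for the spectrum Lasso was later given in [4].

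Without incoherence, the benchmark for bounded matrices is a mean squared error of order $rd_2/n$. It was reached up to a logarithm in [8, 12]. Logarithms are avoided by trimming heavily sampled rows and columns in [6], and by clipping the iterates in [7]. Work on heavy-tailed noise truncates the data [5, 11] or uses the Huber loss [9, 16]. These results do not describe how (1) itself responds to large errors.

The question matters for (1) because calibration presumes that every row and column has been shrunk by the same factor $1/\xi$. We show that one observation far above $\lambda_1$ makes this false along its entire row and column. We then show that, apart from the error at the outlying entries themselves, this effect accounts for the whole worst-case cost of heavy tails. The result is an exact rate with three terms and a threshold at four moments. The lower bound allows both penalties to depend on the data.

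Section 2 extends calibration to the iterates of the EM algorithm. Section 3 states the risk bounds, and Section 4 studies the effect of an outlier. Sections 5 and 6 contain the proofs of the theorems.

As in [14], the nuclear, spectral and Frobenius norms carry the subscripts $(N)$, $(S)$ and $(F)$. Vectors carry the Euclidean norm, and $\mathcal H^\perp=\mathcal I-\mathcal H$. Put
$$K=\pi_0d_2,\qquad \rho=rd_2/n.$$
We always assume $\pi_0\le1/2$ and $\rho\le1$, so that $1/K\le\rho\le 1$. The total loss and the loss on unobserved entries are
$$L=\frac{\|\widehat\Theta-\Theta\|_{(F)}^2}{d_1d_2},\qquad L_0=\frac{\|\mathcal H^\perp(\widehat\Theta-\Theta)\|_{(F)}^2}{d_1d_2}.$$
Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are numerical.

## 2 An algorithm with calibrated iterates

Let $S$ denote soft-thresholding of singular values at $\lambda_1$. It is the proximal map of $\lambda_1\|\cdot\|_{(N)}$, and is therefore nonexpansive in the Frobenius norm. We attach two scalar sequences to the EM algorithm of [14].

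**Algorithm 1.** *Start from $Z^{(0)}=0$ and $a_0=c_0=0$. For $k\ge1$, compute*
$$Z^{(k)}=\frac{S(Y+\mathcal H^\perp Z^{(k-1)})}{1+\lambda_2},\qquad c_k=\frac{\pi_0+(1-\pi_0)c_{k-1}}{1+\lambda_2},\qquad a_k=\frac{1+a_{k-1}}{1+\lambda_2}.$$
*The $k$-th calibrated iterate is $Z^{(k)}/c_k$.*

By induction, $c_k\le\min(1,\pi_0a_k)$. The first calibrated iterate is the estimator $S(Y)/\pi_0$ of [8]. For $\lambda_2>0$ the iteration is a contraction, and its fixed point equation is the optimality condition
$$Y-\mathcal H\widetilde\Theta=\lambda_2\widetilde\Theta+\lambda_1G,\qquad G\in\partial\|\widetilde\Theta\|_{(N)}.\tag{2}$$
Since $c_\infty=1/\xi$, the case $k=\infty$ is (1), with $a_\infty=1/\lambda_2$. We allow $\lambda_2=\infty$ in (1), meaning the limit $S(Y)/\pi_0$, and $\lambda_1=\infty$, meaning the zero estimator.

**Lemma 1.** *Fix $\mathcal H$, and let $Y,Y'$ be supported on the observed entries.*

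*(i) $\|Z^{(k)}(Y)-Z^{(k)}(Y')\|_{(F)}^2\le a_k\|Y-Y'\|_{(F)}^2$.*

*(ii) If $Y$ and $Y'$ are supported in $I\times J$ and $I^c\times J^c$ respectively, then so are their iterates, and $Z^{(k)}(Y+Y')=Z^{(k)}(Y)+Z^{(k)}(Y')$.*

*(iii) If $Y$ has at most one nonzero entry in each row and column, then $\mathcal H^\perp Z^{(k)}(Y)=0$ and $\|Z^{(k)}(Y)\|_{(F)}\le\|Y\|_{(F)}$.*

**Proof.** Let $e_k$ be the left side of (i). The ranges of $\mathcal H$ and $\mathcal H^\perp$ are orthogonal, so $(1+\lambda_2)^2e_k\le\|Y-Y'\|_{(F)}^2+e_{k-1}$. This gives (i) by induction. Part (ii) holds because $S$ acts blockwise on block diagonal matrices. In (iii), $S$ acts entrywise on $Y$, so $Z^{(k)}=S(Y)/(1+\lambda_2)$ for all $k\ge1$. $\square$

## 3 Analysis of the worst-case risk

We begin with a bound for general noise. Put $z_\omega=\delta_\omega(1+|\varepsilon_\omega|)$ and
$$\psi(\tau)=\max_\ell P\Big\{\sum_{\omega\in\ell}z_\omega^2>\tau^2\Big\},\qquad \phi(\tau)=\max_\omega E\,z_\omega^2\,1\{z_\omega>\tau\},$$
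where $\ell$ ranges over all rows and columns.

**Theorem 1.** *There is a numerical constant $C_0$ with the following property. Suppose $\|\Theta\|_\infty\le1$, $E\varepsilon_\omega^2\le1$, $\tau\ge2\sqrt K$ and $\lambda_1\ge C_0\tau$. For $0\le\lambda_2<\infty$ and $k\ge1$, including $k=\infty$ when $\lambda_2>0$, the $k$-th calibrated iterate satisfies*
$$EL_0\lesssim\Big(\frac{\pi_0a_k}{c_k}\Big)^2\frac{\rho\lambda_1^2}{K}+\frac{\pi_0a_k}{c_k^2}\,\psi(\tau).\tag{3}$$
*The same bound holds for $EL$ after adding $\phi(\tau)/c_k^2$.*

The quantity $\psi$ concerns one row or column at a time, so no union bound is paid. The coefficients in (3) are bounded for the E-net with $\lambda_2=\pi_0$. They are also bounded for $k=\lceil1/\pi_0\rceil$ and every $\lambda_2\in[0,\pi_0]$, since then $\pi_0a_k\le2$ and $c_k\ge(1-e^{-1})/2$. This includes the Soft-Impute algorithm of [10], stopped early and calibrated.

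For $2\le q\le4$ and $0\le\sigma\le1$, let $\mathcal F$ be the class of models with $\operatorname{rank}(\Theta)\le r$, $\|\Theta\|_\infty\le1$ and $E|\varepsilon_\omega|^q\le\sigma^q$ for all $\omega$. The tails enter the risk through
$$\eta=\sigma^qK^{1-q/2}.$$

**Theorem 2.** *Let $r\ge2$ and $0<\kappa\le1$. For any choice of $\lambda_1\in(0,\infty]$ and $\lambda_2\in[\kappa\pi_0,\infty]$ as functions of the data, the estimator (1) satisfies*
$$\sup_{\mathcal F}EL\gtrsim\rho+\rho^{q/(q+2)}(\kappa^q\eta)^{2/(q+2)}+\rho^{1-2/q}(\pi_0\eta)^{2/q}.\tag{4}$$
*If $\lambda_2\le\pi_0$, the first two terms are also a lower bound for $\sup_{\mathcal F}EL_0$. If $\lambda_2=\infty$, then also $\sup_{\mathcal F}EL\gtrsim\min\{1,\rho^{1-2/q}(\eta/\pi_0)^{2/q}\}$.*

The first term in (4) applies to every estimator. The second comes from rows erased by outliers, and the third from the outlying entries themselves.

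For $q=2$ and $\sigma=1$, the second term is $\kappa\sqrt\rho$. With $\lambda_2=\kappa\pi_0$, the bias removed by calibration has mean square at most $\kappa^2$. Thus, under a variance assumption alone, (1) can attain the rate $\rho$ only if that bias was already $O(\rho)$ before calibration.

The two theorems match. Define
$$R_0=\rho+\rho^{q/(q+2)}\eta^{2/(q+2)},\qquad R=R_0+\rho^{1-2/q}(\pi_0\eta)^{2/q}.$$

**Theorem 3.** *(i) For $r\ge2$, with infima over data-dependent penalties,*
$$\inf_{\lambda_1,\ \lambda_2\ge\pi_0}\ \sup_{\mathcal F}EL\asymp R,\qquad \inf_{\lambda_1,\ \lambda_2=\pi_0}\ \sup_{\mathcal F}EL_0\asymp R_0.$$
*These orders are attained by $\lambda_2=\pi_0$ and $\lambda_1=C_0\sqrt{8Kx}$, with $x=R/\rho$ and $x=R_0/\rho$ respectively.*

*(ii) For $r\ge2$, $\sigma=1$ and $\lambda_2=\infty$,*
$$\inf_{\lambda_1}\sup_{\mathcal F}EL\asymp\min\big\{1,\ \rho+\rho^{1-2/q}(\eta/\pi_0)^{2/q}\big\}.$$

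*(iii) Let the errors be iid from a fixed law with variance at most one, and let $\lambda_2=\pi_0$. The following are equivalent:*

- *There are constants $C_*,C^*$ such that $\lambda_1=C_*\sqrt K$ gives $EL\le C^*\rho$ for all $d_1,d_2,\pi_0,r$ and all $\Theta$ of rank at most $r$ with $\|\Theta\|_\infty\le1$.*
- *The law has a weak fourth moment: $\sup_{u>0}u^4P\{|\varepsilon_\omega|\ge u\}<\infty$.*

Part (i) remains true with $\lambda_2$ compared to $\kappa\pi_0$ for any fixed $\kappa\in(0,1]$, with constants depending on $\kappa$. When $\lambda_2/\pi_0\to0$, our upper and lower bounds do not match. In particular, the risk of the converged spectrum Lasso is not determined here.

Consider square matrices with $\sigma=1$. Under finite variance, $R\asymp\sqrt{rd/n}+n/d^2$, so the order of the risk increases with $n$ beyond $r^{1/3}d^{5/3}$. Under four moments, $R\asymp rd/n$. For fixed rank and $2<q\le4$, the tuned E-net is uniformly consistent in mean square as soon as $n\gg d$. Its limit, the estimator of [8], requires $n\gg d^{q/(q-1)}$. A finite calibration factor therefore saves a power of $d$ in sample size.

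The closest upper bounds we know are those of [7] and [9]. The rate $\rho$ is proved in [7] for bounded noise and $n\gtrsim d_1\log d$. In [9] it is proved for a box-constrained Huber estimator, with $n\gtrsim d_1(\log d)^4$ for symmetric noise of finite variance and further conditions otherwise. Theorem 3 reaches this rate for every $n\ge rd_2$ with the unmodified squared loss, at the cost of four moments. It also shows that this cost cannot be reduced.

Unlike the bound of [14], ours does not vanish with $\sigma$. No bound on $\mathcal F$ can, since the term $\rho$ in (4) holds for all estimators at $\sigma=0$. This reflects the lack of identifiability discussed in [12].

## 4 The effect of an outlier

The *cross* of a position $\omega$ is the set of all other positions in its row or column. The next result is deterministic.

**Proposition 1.** *Let $0<\lambda_1,\lambda_2<\infty$ and $|Y_\omega|\ge2\lambda_1$. Let $y,m,g$ be the restrictions of $Y,\widetilde\Theta,\lambda_1G$ to the cross of $\omega$, with $G$ as in (2). Mark observed and unobserved parts by the subscripts $o$ and $u$. Then*
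$$\|m_u\|^2\le\frac{\lambda_1\|y\|^2}{\lambda_2|Y_\omega|},\qquad \|g_o\|\le\frac{4\lambda_1\|y\|}{|Y_\omega|}.\tag{5}$$

Thus, as one observation grows, all predictions at unobserved positions of its row and column tend to zero, whatever the other data may be.

**Proof.** Let $\omega=(i,j)$, and let $UDV^\top$ be the SVD of $\widetilde\Theta$. Since $G\widetilde\Theta^\top=UDU^\top$ and $G^\top\widetilde\Theta=VDV^\top$,
$$\langle g,m\rangle+2\lambda_1G_\omega\widetilde\Theta_\omega=\lambda_1\{(UDU^\top)_{ii}+(VDV^\top)_{jj}\}\ge2\lambda_1|\widetilde\Theta_\omega|.$$
Rows and columns of $G$ have norm at most one, so $\|g\|^2\le2\lambda_1^2(1-G_\omega^2)\le4\lambda_1^2(1-|G_\omega|)$. Hence
$$\langle g,m\rangle\ge|\widetilde\Theta_\omega|\,\|g\|^2/(2\lambda_1).$$
By (2), we have $g_u=-\lambda_2m_u$, $(1+\lambda_2)m_o=y_o-g_o$ and $(1+\lambda_2)|\widetilde\Theta_\omega|\ge|Y_\omega|/2$. Multiplying the last display by $1+\lambda_2$ and substituting, we obtain
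$$\lambda_2\|m_u\|^2+\frac{|Y_\omega|}{4\lambda_1}\|g_o\|^2\le\|g_o\|\,\|y\|.$$
Both inequalities follow. $\square$

We next count the rows lost in this way. Put $\zeta=\xi/(1+\lambda_2)$, which increases from $1$ to $1/\pi_0$ with $\lambda_2$.

**Lemma 2.** *Suppose $d_2\ge3$, $\|\Theta\|_\infty\le1$, $E\varepsilon_\omega^2\le1$ and $b\ge6\sqrt K$. On a block $I_1\times J_1$ with $|J_1|\ge d_2/2$, suppose that $\Theta_\omega=1$ and $P\{|\varepsilon_\omega|\ge b\}=\beta$. Let $\mu=\pi_0\beta|I_1||J_1|$. There is a count $N$, depending only on the variables in rows $I_1$ or columns $J_1$, with $EN\ge\mu/4$ and $EN^2\le\mu+\mu^2$, such that the following hold simultaneously for all penalties.*

*(i) Suppose $\lambda_1\le2^{-14}b\min(1,\lambda_2/\pi_0)$. If either $\lambda_2\le\pi_0$ or $\lambda_1\le2^{-7}\pi_0\sqrt{Nd_2}$, then $L_0\ge N/(32d_1)$.*

*(ii) If $\lambda_1\le b/6$, then $L\ge N\zeta^2b^2/(4d_1d_2)$.*

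**Proof.** Let $N$ count the observed positions of the block that satisfy $|\varepsilon_\omega|\ge b$ and two further conditions:

- The sum of $z^2$ over the cross is at most $32K$.
- The cross contains at least $d_2/8$ unobserved positions of the block in the same row.

Both conditions are independent of $(\delta_\omega,\varepsilon_\omega)$. Since $Ez^2\le4\pi_0$, the first has probability at least $3/4$. Since $\pi_0\le1/2$ and $|J_1|-1\ge d_2/4$, the second has probability at least $1/2$. Thus $EN\ge\mu/4$. The second moment bound holds because $N$ is at most a binomial variable with mean $\mu$.

A counted position has $z_\omega^2>32K$, so the counted positions lie in distinct rows. Each has $|Y_\omega|\ge b/2$, $\|y\|^2\le32K$, and at most $32K$ observed positions in its cross. We may assume $N\ge1$ and, by continuity, $\lambda_2<\infty$. Part (i) has two cases.

*Case 1: $\lambda_2\le\pi_0$.* Here $\xi\le2$, and (5) gives
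$$\|\xi m_u\|^2\le256\lambda_1K/(\lambda_2b)\le d_2/32.$$
The squared error on the unobserved part of each counted row is therefore at least $(\sqrt{d_2/8}-\sqrt{d_2/32})^2=d_2/32$.

*Case 2: $\lambda_2>\pi_0$.* Let $I_2$ be the set of counted rows, and let $\Omega_2$ be the unobserved part of $I_2\times J_1$. Then $|\Omega_2|\ge Nd_2/8$. Since $\|G\|_{(S)}\le1$, the sum of $G$ over $I_2\times J_1$ is at most $\sqrt{Nd_2}$ in absolute value. By (5) and Cauchy–Schwarz, the observed positions of each row contribute at most $1+256K/b$. Using $N\le\sqrt{Nd_2}$, we get
$$\Big|\sum_{\omega\in\Omega_2}G_\omega\Big|\le2\sqrt{Nd_2}+256NK/b.$$
On $\Omega_2$, (2) gives $\widehat\Theta=-(\xi/\lambda_2)\lambda_1G$, with $\xi/\lambda_2\le2/\pi_0$. The average of $\widehat\Theta$ over $\Omega_2$ is thus at most
$$\frac{32\lambda_1}{\pi_0\sqrt{Nd_2}}+\frac{2^{12}\lambda_1}{b}\le\frac12.$$
Hence the squared error on $\Omega_2$ is at least $|\Omega_2|/4\ge Nd_2/32$.

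For (ii), equation (2) gives $|\widehat\Theta_\omega-1|\ge\zeta(b-1-\lambda_1)-1\ge\zeta b/2$ at every counted position. $\square$

Lemma 2 also applies to the penalties recommended in [14]. Take the square matrix of ones, unit noise variance and $K\gg\log d$. Those penalties satisfy $\lambda_1\asymp\sqrt{K\log d}$ and $\lambda_2/\pi_0\asymp\{(\log d)/K\}^{1/4}$. Let $b$ be a large multiple of $K^{3/4}(\log d)^{1/4}$, and let the errors be $\pm b$ with total probability $b^{-2}$ and zero otherwise. Then $EL_0\gtrsim(K\log d)^{-1/2}$. This exceeds the Gaussian rate $(\log d)/K$ of [14] once $K\gg(\log d)^3$.

## 5 Proof of Theorem 1

We need a spectral bound for the part of a random matrix that avoids its large rows and columns. Bounds of this type appear in [6, 13]. The argument below adapts the proof of Proposition 4.2 in [3] to a principal submatrix; a related inequality is used in [1].

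**Proposition 2.** *Let $X\in\mathbb R^{d_1\times d_2}$ have independent entries with $EX_\omega^2\le\tau^2/d_2$. Call a row or column regular if its entries are bounded by $\tau$ in absolute value and have sum of squares at most $2\tau^2$. With probability at least $1-C_1/d$, the restriction of $X-EX$ to the regular rows and columns has spectral norm at most $C_1\tau$. Here $C_1$ is numerical.*

**Proof.** We use two results of [3]. Let $Q$ be a symmetric $d\times d$ matrix, $d\ge2^{13}$, with independent centered upper triangular entries satisfying $|Q_{ij}|\le1/2$ and $EQ_{ij}^2\le1/d$. Its nonbacktracking matrix is $B_{(i,j),(k,l)}=Q_{kl}1\{j=k,\ i\ne l\}$.

- By Theorem 2.5 there, for $\theta\ge1$ the spectral radius of $B$ is at least $\theta$ with probability at most $Cd^{3-c\log\theta}$.
- By Lemma 4.1 there, a real $u\ge1$ is an eigenvalue of $B$ exactly when $M(u)-Q(u)$ is singular, where $M(u)$ is diagonal and
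$$Q_{ij}(u)=\frac{uQ_{ij}}{u^2-Q_{ij}^2},\qquad M_{ii}(u)=1+\sum_j\frac{Q_{ij}^2}{u^2-Q_{ij}^2}.$$

By enlarging $C_1$, we may assume $d\ge2^{13}$. Put $\bar X_\omega=X_\omega1\{|X_\omega|\le\tau\}$ and
$$Q=\frac1{4\tau}\begin{pmatrix}0&\bar X-E\bar X\\(\bar X-E\bar X)^\top&0\end{pmatrix}.$$
For a large numerical $\theta\ge2$, with probability at least $1-C/d$, the symmetric matrix $M(u)-Q(u)$ is nonsingular for all $u\ge\theta$. It tends to the identity as $u\to\infty$. By continuity, $Q(\theta)\preceq M(\theta)$.

For an index $i$ belonging to a regular row or column, $\sum_jQ_{ij}^2\le(\sqrt2+1)^2/16<1/2$. Hence $M_{ii}(\theta)\le2$ and
$$\sum_j|\theta Q_{ij}(\theta)-Q_{ij}|=\sum_j\frac{|Q_{ij}|^3}{\theta^2-Q_{ij}^2}\le1.$$
The principal submatrix of $Q$ on these indices therefore has largest eigenvalue at most $2\theta+1$. So the regular part of $\bar X-E\bar X$ has norm at most $4(2\theta+1)\tau$, and $X=\bar X$ on that part. Finally, $|EX_\omega-E\bar X_\omega|\le\tau/d_2$, which gives $\|EX-E\bar X\|_{(F)}\le\tau$. $\square$

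We also use a standard inequality, as in [8]. If $\operatorname{rank}(A)\le r$ and $\|G\|_{(S)}\le1$, then
$$\|A+\Delta\|_{(N)}-\|A\|_{(N)}-\langle G,\Delta\rangle\ge-(1+\sqrt2)\sqrt r\,\|\Delta\|_{(F)}.\tag{6}$$
Indeed, let $\Delta_\perp$ be the component of $\Delta$ orthogonal to both singular subspaces of $A$. The difference of norms is at least $\|\Delta_\perp\|_{(N)}-\sqrt r\|\Delta\|_{(F)}$, while $\langle G,\Delta\rangle\le\|\Delta_\perp\|_{(N)}+\sqrt{2r}\|\Delta\|_{(F)}$.

For $\Delta=S(A+W)-A$, optimality gives $\|\Delta\|_{(F)}^2\le\langle W,\Delta\rangle-\lambda_1(\|A+\Delta\|_{(N)}-\|A\|_{(N)})$. By (6),
$$\|S(A+W)-A\|_{(F)}\le(1+\sqrt2)\sqrt r\lambda_1\quad\text{when }\|W\|_{(S)}\le\lambda_1.\tag{7}$$

**Proof of Theorem 1.** Let $I$ and $J$ be the regular rows and columns of the matrix $z$. Call $\omega$ *crowded* if the sum of $z^2$ over the rest of its row, or over the rest of its column, exceeds $\tau^2$. This event is independent of $z_\omega$ and has probability at most $2\psi$, where $\psi=\psi(\tau)$.

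Let $\Omega_1$ be the set of positions that have $z_\omega>\tau$ and are not crowded. It lies in $I^c\times J^c$ and meets each row and column at most once. A position that is not crowded and has $z_\omega\le\tau$ lies in $I\times J$. Therefore
$$Y=Y_0+Y_1+Y_2,$$
where $Y_0$ and $Y_1$ are the restrictions of $Y$ to $I\times J$ and $\Omega_1$, and $Y_2$ is supported on crowded positions.

Let $\Theta_0$ be the restriction of $\Theta$ to $I\times J$, which has rank at most $r$. Since $|Y_\omega|\le z_\omega$ and $Ez_\omega^2\le4\pi_0$,
$$E\|Y_2\|_{(F)}^2\le8n\psi,\qquad E\|Y_1\|_{(F)}^2\le d_1d_2\phi(\tau),\qquad E\|\Theta-\Theta_0\|_{(F)}^2\le2d_1d_2\psi.$$
Put $\Delta_k=Z^{(k)}(Y_0)-c_k\Theta_0$. By Lemma 1(ii),
$$Z^{(k)}(Y)-c_k\Theta=\{Z^{(k)}(Y)-Z^{(k)}(Y_0+Y_1)\}+c_k(\Theta_0-\Theta)+Z^{(k)}(Y_1)+\Delta_k.$$
By Lemma 1(i) and $c_k^2\le\pi_0a_k$, the first two terms have expected squared norm $O(a_kn\psi)$. By Lemma 1(iii), the third vanishes on unobserved entries and has expected squared norm at most $d_1d_2\phi(\tau)$. Since $\rho/K=r/(\pi_0^2d_1d_2)$, it suffices to prove
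$$E\|\Delta_k\|_{(F)}^2\lesssim a_k^2r\lambda_1^2.\tag{8}$$

Set
$$A_j=(1+\lambda_2)c_j\Theta_0,\qquad W_j=(Y_0-\pi_0\Theta_0)-c_{j-1}(\mathcal H\Theta_0-\pi_0\Theta_0).$$
The recursion for $c_j$ gives $Y_0+\mathcal H^\perp Z^{(j-1)}(Y_0)=A_j+W_j+\mathcal H^\perp\Delta_{j-1}$. As $S$ is nonexpansive,
$$(1+\lambda_2)\|\Delta_j\|_{(F)}\le\|\Delta_{j-1}\|_{(F)}+\|S(A_j+W_j)-A_j\|_{(F)}.$$
Hence $\|\Delta_k\|_{(F)}\le a_k\sup_j\|S(A_j+W_j)-A_j\|_{(F)}$.

Apply Proposition 2 to $Y$ and to $\mathcal H\Theta$. Both have mean $\pi_0\Theta$ and are dominated entrywise by $z$, so the rows $I$ and columns $J$ are regular for both. Take $C_0=2C_1$. Outside an event of probability at most $2C_1/d$, we have $\sup_j\|W_j\|_{(S)}\le\lambda_1$, and (7) applies. On the exceptional event, use
$$\|S(A_j+W_j)-A_j\|_{(F)}\le\|W_j\|_{(F)}+\sqrt r\lambda_1\le4\tau\sqrt{d_1}+\sqrt r\lambda_1.$$
Together these prove (8). The case $k=\infty$ follows by Fatou's lemma. $\square$

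## 6 Proofs of Theorems 2 and 3

Lemma 2 rules out small $\lambda_1$. The following lemma rules out large $\lambda_1$.

**Lemma 3.** *Suppose $Y=\mathcal H\Theta$, all nonzero singular values of $\Theta$ equal $s$, and $\|Y\|_{(F)}^2\le\frac32\pi_0\|\Theta\|_{(F)}^2$. Put $\Delta=\widehat\Theta-\Theta$.*

*(i) If $\lambda_1>3\pi_0s$, then $\|\Delta\|_{(F)}\ge\|\Theta\|_{(F)}/5$.*

*(ii) If $\lambda_2\le\pi_0$ and $\lambda_1\ge12\pi_0s$, then $\|\mathcal H^\perp\Delta\|_{(F)}^2\ge\|\Theta\|_{(F)}^2/8$.*

**Proof.** By continuity, take finite penalties. The inner product of (2) with $\widetilde\Theta$ gives $\langle Y,\widetilde\Theta\rangle\ge0$ and $\lambda_1\|\widetilde\Theta\|_{(N)}\le\|Y\|_{(F)}^2/4$.

For (i), suppose $\|\Delta\|_{(F)}<\|\Theta\|_{(F)}/5$. Then $\langle\widetilde\Theta,\Theta\rangle\ge0$. Inequality (6), applied with the rank of $\Theta$, gives
$$\langle G,\Theta\rangle=\|\widehat\Theta\|_{(N)}-\langle G,\Delta\rangle\ge\|\Theta\|_{(N)}/2.$$
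The inner product of (2) with $\Theta$ now yields $\lambda_1\|\Theta\|_{(N)}/2\le\|Y\|_{(F)}^2\le\frac32\pi_0s\|\Theta\|_{(N)}$. This contradicts $\lambda_1>3\pi_0s$.

For (ii), we have $\|\mathcal H^\perp\Theta\|_{(F)}^2\ge\|\Theta\|_{(F)}^2/4$ and
$$\langle\mathcal H^\perp\widehat\Theta,\Theta\rangle\le\langle\widehat\Theta,\Theta\rangle\le2s\|\widetilde\Theta\|_{(N)}\le\|\Theta\|_{(F)}^2/16.$$
Expanding the square proves the claim. $\square$

**Proof of Theorem 2.** We treat the three terms separately.

*The first term.* Form $r$ disjoint groups of $h=\lfloor1/\pi_0\rfloor$ rows. Give each group an independent random sign in each column, set the other rows to zero, and add no noise. Each sign is entirely unobserved with probability $(1-\pi_0)^h\ge1/4$. Every estimator therefore has Bayes risk $EL_0\ge rh/(4d_1)\ge\rho/8$.

*A construction for the other terms.* Each remaining bound has the form $\rho x$ with $x\le1/\rho$. By the first part, we may assume $x>1$. Put $\lambda_*=\gamma\sqrt{Kx}$, where $\gamma\le1$ is a small numerical constant. The model has two diagonal blocks.

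The first block $I_1\times J_1$ has size $\lceil d_1/2\rceil\times\lceil d_2/2\rceil$. On it, $\Theta=1$, and the errors equal $\pm b$ with probability $(\sigma/b)^q/2$ each and are zero otherwise. There is no noise elsewhere.

For the second block, let $r'$ be the power of two in $(r/4,r/2]$, and put $h_i=\lfloor d_i/(2r')\rfloor$. Expand each entry of an $r'\times r'$ Hadamard matrix to a constant $h_1\times h_2$ block, and multiply by $\alpha=\gamma\sqrt{\rho x}/12$. Place the resulting matrix $\Theta'$ in $I_1^c\times J_1^c$, and set all remaining entries to zero. The model belongs to $\mathcal F$.

The nonzero singular values of $\Theta'$ all equal $s=\alpha\sqrt{r'h_1h_2}$, and
$$12\pi_0s\le\lambda_*,\qquad \|\Theta'\|_{(F)}^2\ge\alpha^2d_1d_2/16.$$
By Lemma 1(ii), the estimate on $I_1^c\times J_1^c$ is the one computed from $\mathcal H\Theta'$ alone. By Markov's inequality, Lemma 3 applies to it on an event of probability at least $1/3$. On this event, every $\lambda_1\ge\lambda_*$ gives $L\gtrsim\rho x$, and also $L_0\gtrsim\rho x$ if $\lambda_2\le\pi_0$.

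This event is independent of the count $N$ in Lemma 2. If $\mu\gtrsim1$, the Paley–Zygmund inequality gives $P\{N\ge\mu/8\}\gtrsim1$. It remains to choose $x$ and $b$ so that $\mu\gtrsim1$, and so that $N\ge\mu/8$ forces a loss of order $\rho x$ for all $\lambda_1\le\lambda_*$. With probability bounded below, the loss is then large for all admissible penalties simultaneously.

*The second term.* Take $x=(\kappa^q\eta/\rho)^{2/(q+2)}$ and $b=6\sqrt{Kx}/\kappa$. With constants independent of $\gamma$,
$$\mu\gtrsim d_1\kappa^q\eta x^{-q/2}=d_1\rho x\ge1.$$
If $N\ge\mu/8$, then $\pi_0^2Nd_2\gtrsim Kx$. For small $\gamma$, Lemma 2(i) therefore applies to all $\lambda_1\le\lambda_*$ and $\lambda_2\ge\kappa\pi_0$. It gives $L\ge L_0\gtrsim\rho x$.

*The third term and the case $\lambda_2=\infty$.* Let $\zeta_0=1$ for the former and $\zeta_0=1/\pi_0$ for the latter, so that $\zeta\ge\zeta_0$. Take
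$$x=\min\{1/\rho,\ (\zeta_0^2\pi_0\eta/\rho)^{2/q}\},\qquad b=6\sqrt{Kx}.$$
Then $\mu\gtrsim d_1\eta x^{-q/2}\ge r/(\zeta_0\pi_0)^2\ge1$. For $N\ge\mu/8$ and $\lambda_1\le\lambda_*$, Lemma 2(ii) gives
$$L\gtrsim\frac{rKx}{\pi_0^2d_1d_2}=\rho x.\qquad\square$$

**Proof of Theorem 3.** The lower bounds in (i) and (ii) follow from Theorem 2. For the upper bounds, take $\tau^2=8Kx$ with $x\ge1$, and $\lambda_1=C_0\tau$.

If a row or column has $\sum z_\omega^2>\tau^2$, then one of $\sum\delta_\omega$ and $\sum\delta_\omega\varepsilon_\omega^2$ exceeds its mean by $Kx$. We apply Chebyshev's inequality to the first sum. For the second, we use the inequality $E|\sum X_i|^p\le2\sum E|X_i|^p$ for independent centered variables and $1\le p\le2$ [15], with $p=q/2$. Also, $z_\omega>\tau$ implies $z_\omega\le2|\varepsilon_\omega|$. These facts give
$$\psi(\tau)\le\frac1{Kx^2}+8\eta x^{-q/2},\qquad \phi(\tau)\le16\pi_0\eta x^{1-q/2}.\tag{9}$$

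(i) Theorem 1 with $k=\infty$ and $\lambda_2=\pi_0$, together with $1/K\le\rho$, gives
$$EL_0\lesssim\rho x+\eta x^{-q/2},\qquad EL\lesssim\rho x+\eta x^{-q/2}+\pi_0\eta x^{1-q/2}.$$
At the stated values of $x$, every term is at most $\rho x$.

(ii) Use Theorem 1 with $k=1$ and $\lambda_2=0$, for which $a_1=1$ and $c_1=\pi_0$. When $\sigma=1$, we have $1/(Kx^2)\le\eta x^{-q/2}$. Hence $EL\lesssim\rho x+\eta x^{1-q/2}/\pi_0$. Take $x=\max\{1,(\eta/(\pi_0\rho))^{2/q}\}$, or use the zero estimator if the resulting bound exceeds one.

(iii) Suppose the weak fourth moment is finite. Then the third moment is finite, and the derivation of (9) gives $\psi(\sqrt{8K})=O(K^{-1/2})$, with constants depending on the law.

A sum $\Sigma$ of independent nonnegative variables $X_i$ satisfies the Hoffmann-Jørgensen inequality
$$P\{\Sigma>3u\}\le P\{\max_iX_i>u\}+P\{\Sigma>u\}^2,$$
obtained by stopping when the partial sum first exceeds $u$. With $u=8K$ and $\tau^2=24K$, it gives
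$$\psi(\tau)\le K\,P\{|\varepsilon_\omega|>\sqrt{2K}\}+O(1/K)=O(1/K).$$
Integrating the tail gives $\phi(\tau)=O(1/K)$. Theorem 1 now yields $EL=O(\rho)$.

Conversely, suppose the risk bound holds. Take the square matrix of ones with $r=1$, so that $\rho=1/K$. Put $b=\max(6,2^{14}C_*)\sqrt K$. Lemma 2(i), applied to the whole matrix, gives
$$\frac{C^*}{K}\ge\frac{EN}{32d_1}\ge\frac{K}{128}\,P\{|\varepsilon_\omega|\ge b\}.$$
Every real $K\ge1$ occurs for some admissible $d_1=d_2\ge3$ and $\pi_0$. Therefore $P\{|\varepsilon_\omega|\ge b\}=O(b^{-4})$. $\square$

Four moments are also the classical threshold for the spectral norm of a dense iid matrix [2]. Under sparse sampling they no longer control that norm at the scale $\sqrt K$, but by Theorem 3 they still govern the risk of the calibrated E-net.
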